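# BARRIER METHODS FOR OPTIMAL CONTROL PROBLEMS WITHOUT STRONG CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which barrier functions $l$ produce a norm convergent central path when strong convexity is not assumed. The problems are convex, with bilateral control bounds, state constraints, and a Slater point. The path converges for all such problems if and only if $zl'(z)\to0$ as $z\to0$. It converges for all those that satisfy strict complementarity almost everywhere if and only if $zl'(z)$ stays bounded as $z\to0$. The logarithmic barrier has only the second property, and rational barriers have neither. We also analyze a boundary control problem on the disc whose unique solution is at its lower bound on one arc and away from both bounds on the other. There the logarithmic path has no norm convergent subsequence, and the rational paths become bang-bang.

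**Key words.** interior point methods in function space, central path, analytic center, state constraints, chattering

**AMS subject classifications.** 90C51, 49M05, 49J45

## 1. Introduction

A barrier method follows the path of minimizers of regularized problems, so one wants to know whether this path converges. For convex problems with control and state constraints, Schiela [12] proved that it does if the objective is strongly convex, which usually comes from a Tikhonov term. His theory covers the barrier functions of order $q\ge1$, given by $l'(z)=-z^{-q}$. The rate he obtains is the same for every $q$, and a high order has the advantage of keeping measures out of the optimality system. We ask which barrier functions still give a convergent path when strong convexity is dropped.

Earlier work gives three kinds of partial answers. If the barrier functional is finite at some solution, then selection and strict convexity arguments apply [1, 4, 6]. For logarithmic and rational barriers this hypothesis fails as soon as every solution is active on a set of positive measure. In finite dimensions, McLinden [10] proved convergence of the logarithmic path under strict complementarity, and Gilbert, Gonzaga, and Karas [5] constructed paths that oscillate between different solutions. In function space, Azmi and De Marchi [2] prove convergence to KKT points under compactness assumptions. For control affine ODE problems, Malisani [8, Theorem 1] states $L_1$-convergence of a subsequence of the logarithmic barrier controls.

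We show that the answer depends on a single number,
$$\kappa_0:=\limsup_{z\to0}\,z|l'(z)|.$$
Consider convex problems with bilateral control bounds, state constraints, and a Slater point. The path converges in norm for all of them exactly if $\kappa_0=0$. It converges for all of them that satisfy strict complementarity almost everywhere exactly if $\kappa_0<\infty$. In both cases the whole path converges to an analytic center, and neither uniqueness nor a switching structure is assumed. The counterexamples have a quadratic objective and a unique solution, so they have no finite dimensional counterpart.

The mechanism can be described informally. Doubling a small slack $z$ lowers the barrier by about $z|l'(z)|$. If the objective sees the control only through a smoothing operator, then oscillations of the control can hide this change from the objective at a bounded barrier cost. Unless $z|l'(z)|$ tends to zero, the oscillations pay off for arbitrarily small barrier parameters.

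Our convergence proof builds on the monotonicity argument of [10]. The analysis of the oscillations borrows from the theory of extremal polynomials [13]. It was suggested by the distinction between strong and weak asymptotics of orthogonal polynomials [9].

## 2. Optimal control problems without strong convexity

After elimination of the state we consider
$$\min_{u\in U}f(u)\quad\text{subject to}\quad 0\le u\le1,\quad Su\ge\psi. \tag{2.1}$$

**2.1. Function spaces and constraints.** Let $Q_U$ be a finite measure space and $U=L_p(Q_U)$ with $1<p<\infty$. Let $Q_Y\subset\mathbb R^d$ be compact, possibly empty, and equipped with a finite Borel measure. The control-to-state mapping $S:U\to C(Q_Y)$ is linear and continuous, and $\psi\in C(Q_Y)$. Upper state bounds are covered by adding a disjoint component to $Q_Y$ and changing signs there.

Let $T$ be the disjoint union of two copies of $Q_U$ and of $Q_Y$. The *slack* of $u$ is the function
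$$z(u):=(u,\;1-u,\;Su-\psi)\quad\text{on }T.$$
We write $|E|$ for the measure of a set $E$ and omit the measure in integrals.

**Assumption 2.1.**

(i) $f:U\to\mathbb R$ is convex and continuous.

(ii) There are $\breve u\in U$ and $\tau>0$ with $z(\breve u)\ge\tau$.

The feasible set $G$ is convex and weakly compact, and $0\le z(u)\le Z$ on $G$ for some constant $Z$. Weak convergence of controls implies weak convergence of their slacks in $L_1(T)$. We denote the optimal value by $f_*$ and the set of solutions by $G_*$.

**2.2. Barrier functions.**

**Definition 2.2.** A *barrier function* is an $l\in C^1(]0,\infty[)$ whose derivative is negative, strictly increasing, and tends to $-\infty$ at $0$. We set $l(0):=\lim_{z\to0}l(z)\le\infty$ and
$$\kappa(z):=-zl'(z),\qquad \kappa_0:=\limsup_{z\to0}\kappa(z),\qquad b(u):=\int_Tl(z(u)).$$
The *central path* consists of the minimizers $u_\mu$ of $f+\mu b$ over $G$, $\mu>0$. We write $z_\mu:=z(u_\mu)$.

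The logarithmic barrier $-\ln z$ has order $q=1$ and $\kappa_0=1$. The rational barriers $z^{1-q}/(q-1)$ of order $q>1$ have $\kappa_0=\infty$. These functions give the paths of [12], where our $\mu$ is written $\mu^q$. An example with $\kappa_0=0$ and $l(0)=\infty$ is given by $l'(z)=-1/(z\ln(e+1/z))$.

**2.3. Strict complementarity.** Choose $u^\circ\in G_*$ such that $T_+:=\{z(u^\circ)>0\}$ has maximal measure. A countable convex combination of a maximizing sequence has this property. The slack of every solution vanishes a.e. on $T_0:=T\setminus T_+$.

**Definition 2.3.** Let $\Lambda$ be the set of all nonnegative $\lambda\in L_1(T)$ with
$$\int_T\lambda z(u)\le f(u)-f_*\quad\forall u\in G.$$
The *degeneracy* of (2.1) is
$$\Delta:=\inf_{\lambda\in\Lambda}|T_0\cap\{\lambda=0\}|.$$
We say that *strict complementarity holds almost everywhere* if $\Delta=0$.

Every $\lambda\in\Lambda$ vanishes a.e. on $T_+$. The density of the absolutely continuous part of any Lagrange multiplier belongs to $\Lambda$. Thus $\Delta=0$ if, for some solution, such a density is positive a.e. on the active set. This allows singular arcs, as well as state constraints that are active on null sets.

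**2.4. Outline.** Section 3 constructs the analytic center. Section 4 proves convergence to it if $\kappa_0<\infty$ and $\kappa_0\Delta=0$. Section 5 shows that the conditions on $\kappa_0$ are necessary. Section 6 describes how convergence fails for the barriers of order $q\ge1$. Standard tools are stated in two appendices. The letters $c,C$ denote positive constants that do not depend on $\mu$.

## 3. Minimizers of barrier problems and the analytic center

Assumption 2.1 holds throughout this section and the next.

**3.1. Existence and an optimality condition.**

**Lemma 3.1.** *The minimizer $u_\mu$ exists, is unique, and depends weakly continuously on $\mu>0$. For $\mu\to0$ all weak accumulation points lie in $G_*$, and $z_\mu\to0$ in $L_1(T_0)$.*

*Proof.* On $G$ the functional $b$ is bounded below, strictly convex where finite, and lower semicontinuous by Fatou's lemma. It is finite at $\breve u$. This gives existence and uniqueness.

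Let $\mu_n\to\mu\ge0$ and $u_{\mu_n}\rightharpoonup\bar u$, and pass to the limit in
$$f(u_{\mu_n})+\mu_nb(u_{\mu_n})\le f(u)+\mu_nb(u).$$
For $\mu>0$, the choice $u=u_\mu$ gives $\bar u=u_\mu$. For $\mu=0$, the choice $u=(1-s)u^\circ+s\breve u$ with $s\to0$ gives $\bar u\in G_*$. In that case $\int_{T_0}z_{\mu_n}\to\int_{T_0}z(\bar u)=0$. □

If $\kappa_0<\infty$, we set $K:=\sup_{]0,Z+1]}\kappa<\infty$. The following inequality holds whether or not the barrier subdifferential has a measure part.

**Lemma 3.2.** *Let $\kappa_0<\infty$. Then $z_\mu>0$ a.e., and $\lambda_\mu:=-\mu l'(z_\mu)$ satisfies*
$$f(u_\mu)-f(u)+\int_T\lambda_\mu z(u)\le\mu\int_T\kappa(z_\mu)\le\mu K|T|\quad\forall u\in G. \tag{3.1}$$

*Proof.* For $0<s\le1/2$ let
$$w_s:=\frac{l(z_\mu+s(z(u)-z_\mu))-l(z_\mu)}{s}.$$
Minimality of $u_\mu$ and convexity of $f$ give $\mu\int_Tw_s\ge f(u_\mu)-f(u)$. The functions $w_s$ decrease as $s\downarrow0$, and
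$$w_{1/2}\le2(l(z_\mu/2)-l(z_\mu))\le2K\ln2.$$
Their limit is $l'(z_\mu)(z(u)-z_\mu)$ where $z_\mu>0$, and $-\infty$ where $z_\mu=0<z(u)$. Monotone convergence with $u=\breve u$ shows that $z_\mu>0$ a.e. For general $u$ it gives (3.1). □

**3.2. The analytic center.** The integral $\int_{T_+}l(z(u))$ may be infinite for every solution. We therefore define its "minimizer" by a variational inequality. We will use
$$D(v,w):=(l'(v)-l'(w))(v-w)\ge0.$$
For fixed $\delta,\eta>0$ this function has a positive lower bound on the set where $\delta\le w\le Z+1$ and $|v-w|\ge\eta$. Hence, for $w_n$ in this range, $\int D(v_n,w_n)\to0$ implies $v_n-w_n\to0$ in measure.

**Proposition 3.3.** *Let $\kappa_0<\infty$. There is exactly one $\tilde u\in G_*$ whose slack $\tilde z$ is positive a.e. on $T_+$ and satisfies*
$$\int_{T_+}l'(\tilde z)(z(u)-\tilde z)\ge0\quad\forall u\in G_*. \tag{3.2}$$

*Proof.* The integrand in (3.2) is at most $K$, so the integral is well defined. If two solutions have the stated properties, then adding their inequalities gives $\int_{T_+}D(\tilde z_1,\tilde z_2)\le0$. This proves uniqueness.

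For $0<\varepsilon\le1$ minimize $\int_{T_+}l(z(u)+\varepsilon)$ over $G_*$. The slack $z^\varepsilon$ of a minimizer satisfies
$$\int_{T_+}l'(z^\varepsilon+\varepsilon)(z(u)-z^\varepsilon)\ge0\quad\forall u\in G_*, \tag{3.3}$$
and again the integrand is at most $K$. Along a sequence $\varepsilon\to0$ the minimizers converge weakly to some $\tilde u\in G_*$. On $\{\tilde z=0\}$ we have $z^\varepsilon\to0$ in $L_1$, and a.e. along a subsequence. For $u=u^\circ$ the integrand in (3.3) then tends to $-\infty$ on $T_+\cap\{\tilde z=0\}$. By Fatou's lemma this is a null set.

Set $T_\delta:=\{\tilde z\ge\delta\}$ for $\delta>0$. Weak convergence gives $\int_{T_\delta}l'(\tilde z+\varepsilon)(z^\varepsilon-\tilde z)\to0$. Together with (3.3) for $u=\tilde u$, this yields
$$\limsup_{\varepsilon\to0}\int_{T_\delta}D(z^\varepsilon+\varepsilon,\tilde z+\varepsilon)\le K|T_+\setminus T_\delta|.$$
As $\delta\downarrow0$ the left-hand side increases and the right-hand side tends to zero. So the left-hand side vanishes for every $\delta$. Thus $z^\varepsilon\to\tilde z$ in measure, and a.e. along a subsequence. Fatou's lemma turns (3.3) into (3.2). □

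We call $\tilde u$ the *analytic center* and keep the notation $T_\delta$. For the logarithmic barrier, (3.2) says that $\tilde z$ is the numéraire of the set of optimal slacks, a known notion in mathematical finance [7].

## 4. Convergence of the central path

The pressure exerted by the active set $T_0$ is partly absorbed by the objective. The remainder is
$$e(\mu):=\int_{T_0}\kappa(z_\mu)-\frac{f(u_\mu)-f_*}{\mu}.$$

**Lemma 4.1.** *If $\kappa_0<\infty$, then $\limsup_{\mu\to0}e(\mu)\le\kappa_0\Delta$.*

*Proof.* Take $\mu_n\to0$ along which $e$ tends to its upper limit, and write $u_n,z_n,\lambda_n$ for the corresponding quantities. By (3.1) with $u=\breve u$, the sequence $\lambda_n$ is bounded in $L_1(T)$. The biting lemma (Appendix A) gives a subsequence, a function $\bar\lambda$, and decreasing sets $N_j$ with $|N_j|\to0$ such that $\lambda_n\rightharpoonup\bar\lambda$ in $L_1(T\setminus N_j)$ for each $j$. Restrict the integral on the left of (3.1) to $T\setminus N_j$, let $n\to\infty$, and then let $j\to\infty$. This shows $\bar\lambda\in\Lambda$.

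Fix any $\lambda\in\Lambda$ and split $T_0$ into
$$E_1:=\{\bar\lambda>0\},\qquad E_2:=\{\bar\lambda=0<\lambda\},\qquad E_3:=T_0\setminus(E_1\cup E_2).$$
Since $\kappa(z_n)=\lambda_nz_n/\mu_n$ and $f(u_n)-f_*\ge\int\bar\lambda z_n$,
$$e(\mu_n)\le\int_{E_1}\frac{z_n}{\mu_n}(\lambda_n-\bar\lambda)+\int_{E_2}\kappa(z_n)+\int_{E_3}\kappa(z_n). \tag{4.1}$$

By Lemma 3.1, $z_n\to0$ in measure on $E_3$. So the upper limit of the third integral is at most $\kappa_0|E_3|\le\kappa_0|T_0\cap\{\lambda=0\}|$.

On $E_2$ we have $\lambda_n\to0$ in measure. Moreover, $z_n/\mu_n$ is bounded in measure there, because by (3.1)
$$\int_T\lambda\frac{z_n}{\mu_n}\le\frac{f(u_n)-f_*}{\mu_n}\le K|T|.$$
Hence the product $\kappa(z_n)\le K$ tends to zero in measure on $E_2$, and the second integral tends to zero.

For the first integral fix $j$ and let $E:=\{\bar\lambda\ge1/j\}\setminus N_j$. For large $n$ and all $a\ge1/j$, the equation $-\mu_nl'(\zeta)=a$ has a solution $\zeta\in\,]0,Z]$. Put
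$$g_n(a):=\zeta/\mu_n=\kappa(\zeta)/a\le Kj.$$
Monotonicity of $l'$ gives
$$\frac{z_n}{\mu_n}(\lambda_n-\bar\lambda)\le g_n(\bar\lambda)(\lambda_n-\bar\lambda)\quad\text{on }E.$$
The functions $g_n$ are decreasing and uniformly bounded. By Helly's theorem a subsequence converges at every point of $[1/j,\infty[$. Along it $g_n(\bar\lambda)$ converges boundedly and pointwise on $E$, so the integral of the right-hand side over $E$ tends to zero (Appendix A). On $E_1\setminus E$ the first integrand in (4.1) is at most $K$. Altogether,
$$\lim_{n\to\infty}e(\mu_n)\le K|E_1\setminus E|+\kappa_0|T_0\cap\{\lambda=0\}|.$$
Let $j\to\infty$ and take the infimum over $\lambda$. □

**Theorem 4.2.** *Suppose that Assumption 2.1 holds and $\kappa_0<\infty$.*

(i) *If $\kappa_0=0$ or $\Delta=0$, then $u_\mu\to\tilde u$ in $U$ and $Su_\mu\to S\tilde u$ in $C(Q_Y)$ as $\mu\to0$.*

(ii) *For the logarithmic barrier and any value of $\Delta$,*
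$$\limsup_{\mu\to0}\|u_\mu-\tilde u\|_{L_2(Q_U)}^2\le\Delta/8.$$

*Proof.* We first show that
$$\limsup_{\mu\to0}\int_{T_\delta}D(z_\mu,\tilde z)\le\kappa_0\Delta\quad\forall\delta>0. \tag{4.2}$$
Inequality (3.1) with $u=\tilde u$ reads $\int_{T_+}l'(z_\mu)(z_\mu-\tilde z)\le e(\mu)$. The integrand is at least $-K$, so
$$\int_{T_\delta}l'(z_\mu)(z_\mu-\tilde z)\le e(\mu)+K|T_+\setminus T_\delta|.$$
Choose a sequence that realizes the upper limit in (4.2) and along which $u_\mu\rightharpoonup\bar u\in G_*$. By (3.2),
$$\int_{T_\delta}l'(\tilde z)(z_\mu-\tilde z)\to\int_{T_\delta}l'(\tilde z)(z(\bar u)-\tilde z)\ge-K|T_+\setminus T_\delta|.$$
Subtracting and using Lemma 4.1, we bound the left-hand side of (4.2) by $\kappa_0\Delta+2K|T_+\setminus T_\delta|$. That side increases as $\delta\downarrow0$, so (4.2) follows.

In case (i), (4.2) and Lemma 3.1 give $z_\mu\to\tilde z$ in measure on $T$. The controls are uniformly bounded, so they converge in $U$.

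In case (ii), $D(v,w)=(v-w)^2/(vw)$. For $v,w\in\,]0,1[$ we obtain
$$D(v,w)+D(1-v,1-w)\ge\frac{2(v-w)^2}{\sqrt{v(1-v)w(1-w)}}\ge8(v-w)^2.$$
Thus (4.2) gives the claimed bound for the integral over $\{\delta\le\tilde u\le1-\delta\}$. Where $\tilde u\in\{0,1\}$, Lemma 3.1 gives $u_\mu\to\tilde u$ in $L_1$ and hence in $L_2$. The measure of the remaining set tends to zero with $\delta$. □

## 5. Necessity of the growth conditions

Let $\Gamma\subset\mathbb C$ be the unit circle with normalized arc length, and let $U=L_2(\Gamma)$. The state is the harmonic function in the disc with Dirichlet data $u$. On the circle of radius $r<1$ it is given by
$$(H_ru)(t)=\sum_{n\in\mathbb Z}r^{|n|}\hat u(n)t^n,\qquad t\in\Gamma.$$
The operator $H_r$ is self-adjoint and injective. We observe the state on a fixed circle of radius $\rho\in\,]0,1[$.

The integrand of the control barrier is $\beta(u):=l(u)+l(1-u)$. Its derivative is an increasing bijection from $]0,1[$ onto $\mathbb R$ that vanishes at $1/2$.

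**5.1. An example with one state constraint.** Let $0<\theta<1$, $r:=\rho^\theta$, and $\xi\ge0$. Write $v:=u-1/2$ and $s(v):=(H_rv)(1)$, and consider
$$\min\ \tfrac12\|H_\rho v\|_{L_2}^2+\xi s(v)\quad\text{subject to}\quad0\le u\le1,\quad s(v)\ge0. \tag{5.1}$$
Here $Q_Y$ is the single point $r$ with unit mass, and $\breve u=3/4$ is a Slater point. The unique solution is $u=1/2$. The multiplier of the state constraint is $\xi$, so $\Delta=0$ if $\xi>0$.

We allow a separate barrier function $l_Y$ for the state constraint. Lemma 3.1 and its proof are not affected by this.

**Proposition 5.1.** *Consider (5.1) with any barrier function $l$ for the control bounds.*

(i) *If $\xi=0$ and $\limsup_{s\to0}s|l_Y'(s)|>0$, then $\limsup_{\mu\to0}\|u_\mu-1/2\|_{L_1}>0$.*

(ii) *If $\xi>0$ and $l_Y$ has order $q>2/\theta$, then $\liminf_{\mu\to0}\|u_\mu-1/2\|_{L_1}>0$.*

*Proof.* Let $v=u_\mu-1/2$ and $s=s(v)$. Then $s>0$. Otherwise $l_Y(0)<\infty$, and the difference quotients of the state barrier in the direction of $\breve u$ would tend to $-\infty$, while those of the other terms are bounded above by convexity. Set
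$$m:=-l_Y'(s)-\xi/\mu,\qquad P(t):=\mu^{-1}(H_\rho^2v)(t)-m\sum_{n\in\mathbb Z}r^{|n|}t^n.$$
Linearizing the differentiable terms shows that $u_\mu$ minimizes $\int_\Gamma(Pu+\beta(u))$. Hence $P=-\beta'(u_\mu)$ and $Pv\le0$. Testing $P$ with $v$ gives
$$ms=\mu^{-1}\|H_\rho v\|_{L_2}^2+\int_\Gamma|P||v|\ge0.$$
Put $R:=1+ms$ and $\varepsilon:=\sqrt{\mu R}$. Then $\|H_\rho v\|_{L_2}\le\varepsilon$. Since $|P|\le\beta'(3/4)$ where $|v|\le1/4$, we also have $\|P\|_{L_1}\le CR$. For $n\ge0$ the $n$th Fourier coefficient of $P$ yields
$$mr^n\le\|P\|_{L_1}+\mu^{-1}\rho^n\varepsilon\le CR+R\rho^n/\varepsilon.$$
With the smallest $n\ge0$ such that $\rho^n\le\varepsilon$, we get
$$m\le CR\max\{1,\varepsilon^{-\theta}\}.$$
On the other hand,
$$s\le\sum_{n\in\mathbb Z}r^{|n|}\min\{\|v\|_{L_1},\rho^{-|n|}\varepsilon\}\le C\|v\|_{L_1}^{1-\theta}\min\{1,\varepsilon^\theta\}. \tag{5.2}$$
To see this, split the sum where the two arguments of the minimum cross, sum the geometric series, and use $\|v\|_{L_1}\le1$. Multiplying the bounds for $m$ and $s$ gives
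$$\frac{ms}{1+ms}\le C\|v\|_{L_1}^{1-\theta}. \tag{5.3}$$

In case (i), $ms=s|l_Y'(s)|$. By Lemma 3.1, $s$ is a positive continuous function of $\mu$ that tends to zero. So it passes through every sufficiently small positive value as $\mu\to0$, and (5.3) proves the claim.

In case (ii), suppose that $\|v\|_{L_1}\to0$ along a sequence $\mu\to0$. Then $ms\to0$ by (5.3), and $s\le C\mu^{\theta/2}$ by (5.2). Since $q\theta/2>1$, eventually $s^{-q}\ge2\xi/\mu$. Hence $ms\ge s^{1-q}/2\to\infty$, a contradiction. □

With $\theta$ close to $1$, part (ii) covers every $q>2$. For $d\ge2$ this includes the orders $q>d$ used in [12, Theorem 7.2] to guarantee strict feasibility.

**5.2. The characterization.**

**Theorem 5.2.** *Let $l$ be a barrier function, and consider all problems (2.1) that satisfy Assumption 2.1.*

(i) *The central path converges in $U$ for each of them if and only if $\kappa_0=0$.*

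(ii) *The central path converges in $U$ for each of them with $\Delta=0$ if and only if $\kappa_0<\infty$.*

*In both cases necessity holds already for problems with a quadratic objective and a unique solution.*

*Proof.* Sufficiency is Theorem 4.2. The path of (5.1) converges weakly to $1/2$, so necessity in (i) follows from Proposition 5.1(i) with $l_Y=l$.

Now let $\kappa_0=\infty$. Choose a strictly decreasing sequence $s_j\to0$ such that $t_j:=1/\kappa(2s_j)\le1$ also decreases strictly to zero. Let $g\in C([0,1])$ be increasing with $g(0)=0$ and $g(t_j)=s_j$. In (5.1) take $\xi=0$ and replace the state constraint by
$$s(v)+g(t)\ge0\quad\forall t\in Q_Y:=[0,1],$$
with Lebesgue measure on $Q_Y$. The feasible set and the solution do not change. The optimal slack is now positive a.e., so $\Delta=0$.

The state barrier becomes $l_Y(s):=\int_0^1l(s+g(t))\,dt$. It satisfies
$$s_j|l_Y'(s_j)|\ge s_jt_j|l'(2s_j)|=1/2.$$
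In particular $l_Y$ is a barrier function, and Proposition 5.1(i) applies. □

## 6. Chattering

We now describe the failure of convergence in a standard tracking problem. Let $\Gamma=I\cup B$, where $I$ is a closed arc, $B$ is the complementary open arc, and both have positive length. Let $u_*$ be any measurable function with
$$u_*=0\ \text{ on }B,\qquad\delta\le u_*\le1-\delta\ \text{ on }I$$
for some $\delta>0$. We apply the barrier of order $q\ge1$ to
$$\min\ \tfrac12\|H_\rho(u-u_*)\|_{L_2}^2\quad\text{subject to}\quad0\le u\le1. \tag{6.1}$$
The unique solution is $u_*$, and $u_\mu\rightharpoonup u_*$.

**6.1. The dual problem.** Let $\mathcal H$ be the space of real functions $P$ on $\Gamma$ with
$$\|P\|_{\mathcal H}^2:=\sum_{n\in\mathbb Z}\rho^{-2|n|}|\hat P(n)|^2<\infty.$$
They extend holomorphically to the annulus $A:=\{\rho<|\zeta|<1/\rho\}$. As in section 5,
$$P_\mu:=\mu^{-1}H_\rho^2(u_\mu-u_*)=-\beta'(u_\mu).$$
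This function is holomorphic in a neighborhood of $\overline A$.

The function $\phi(a):=\min_{0<w<1}(aw+\beta(w))$ is concave, and $\phi'(P_\mu)=u_\mu$. Therefore $P_\mu$ is a critical point, and hence the maximizer over $\mathcal H$, of
$$\Phi_\mu(P):=\int_\Gamma(\phi(P)-Pu_*)-\frac\mu2\|P\|_{\mathcal H}^2.$$
For $a\ge0$ the value $\phi(a)$ is positive. It equals $\ln(1+a)+O(1)$ if $q=1$, and it lies between two positive multiples of $(1+a)^{1-1/q}$ if $q>1$. The symmetry $\beta(w)=\beta(1-w)$ gives
$$\phi(P)-Pu_*=\phi(|P|)-u_*P^+-(1-u_*)P^-.$$
Since $\phi$ grows sublinearly, we obtain
$$\Phi_\mu(P)\le\int_B\phi(|P|)-\frac\delta2\|P\|_{L_1(I)}-\frac\mu2\|P\|_{\mathcal H}^2+C, \tag{6.2}$$
$$\Phi_\mu(P)\ge\int_B\phi(P)-\|P\|_{L_1(I)}-\frac\mu2\|P\|_{\mathcal H}^2\quad\text{if }P\ge0\text{ on }B. \tag{6.3}$$

**6.2. Two estimates for holomorphic functions.** Let $\omega_x$ be the harmonic measure of $A\setminus I$ at $x$, and let $\omega(x):=\omega_x(\partial A)$. The function $\omega$ is continuous on $\overline A$, with value $0$ on $I$ and $1$ on $\partial A$. Denote by $d(x)$ the distance from $x$ to the endpoints of $I$.

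The first lemma is a version of the classical construction of Chebyshev and Zolotarev functions.

**Lemma 6.1.** *There are $\nu>0$ and functions $\chi_n\in\mathcal H$, $n=0,1,\dots$, such that*
$$|\chi_n|\le1\ \text{on }I,\qquad\chi_n=\cosh(n\nu\omega)\ \text{on }B,\qquad\|\chi_n\|_{\mathcal H}^2\le2e^{2n\nu}.$$

*Proof.* Let $\omega^*$ be a harmonic conjugate of $\omega$ in $A_+:=\{1<|\zeta|<1/\rho\}$. Its period is positive, because the mean of $\omega$ is larger on the outer circle than on $\Gamma$. Choose $\nu$ so that $\nu\omega^*$ has period $2\pi$. By symmetry under $\zeta\mapsto1/\bar\zeta$, the normal derivative of $\omega$ vanishes on $B$. So $\omega^*$ is constant along $B$, and we take this constant to be zero.

The function $\chi_n:=\cosh(n\nu(\omega+i\omega^*))$ is single valued and holomorphic in $A_+$, with
$$|\chi_n|\le\cosh(n\nu\omega),\qquad|\operatorname{Im}\chi_n|\le\sinh(n\nu\omega).$$
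Its imaginary part tends to zero at every point of $I$ and of $B$. By Schwarz reflection it extends to $A$, where it is bounded by $e^{n\nu}$. Parseval's identity on circles approaching $\partial A$ gives the bound on the norm. □

The second lemma is a two-constants estimate. It shows that the growth of $\chi_n$ on $B$ is essentially maximal, and that it is reduced if the function is small on part of $I$.

**Lemma 6.2.** *Let $P\in\mathcal H$ be holomorphic near $\overline A$, let $E\subset I$ be measurable, and let $M,a>0$ and $0<\eta\le1$. Suppose that $\|P\|_{\mathcal H}\le M$, $\|P\|_{L_1(I)}\le a$, and $|P|\le\eta a$ on $E$. Then, with $C$ depending only on $\rho$ and $I$,*
$$|P(x)|\le\frac{C}{d(x)}\,M^{\omega(x)}a^{1-\omega(x)}\eta^{\omega_x(E)}\quad\forall x\in B.$$

*Proof.* By (B.1), the logarithm of $|P(x)|/(M^{\omega(x)}a^{1-\omega(x)}\eta^{\omega_x(E)})$ is at most
$$\int_{\partial A}\ln^+\frac{|P|}M\,d\omega_x+\int_I\ln^+\frac{|P|}a\,d\omega_x.$$
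The mean of $|P|$ over each circle of $\partial A$ is at most $M$, so the first integral is bounded by (B.2). For the second let $k_x$ be the density of $\omega_x$ on $I$. The inequality $\ln^+s\le3\ln(1+s^{1/3})$, followed by those of Jensen and Hölder, bounds it by
$$3\ln\Big(1+\int_I(|P|/a)^{1/3}k_x\Big)\le3\ln\big(1+\|k_x\|_{L_{3/2}(I)}\big).$$
By (B.3) this is at most $C-\ln d(x)$. □

In the next two proofs $\mu\le1$, and we write
$$N:=\ln\mu^{-1/2},\qquad R:=\max\{1,\ \|P_\mu\|_{L_1(I)},\ \mu\|P_\mu\|_{\mathcal H}^2\}.$$

**6.3. The logarithmic barrier.**

**Theorem 6.3.** *Consider (6.1) with $q=1$. There is a constant $C$ such that for all $0<\eta\le\delta/2$*
$$\limsup_{\mu\to0}\big|\{t\in I:|u_\mu(t)-u_*(t)|\le\eta\}\big|\le\frac C{|\ln\eta|}. \tag{6.4}$$
*In particular, there is no sequence $\mu\to0$ along which $u_\mu$ converges in measure on a subset of $I$ of positive measure.*

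*Proof.* Inserting $\chi_n$ with $n=\lfloor N/\nu\rfloor$ into (6.3) gives
$$\Phi_\mu(P_\mu)\ge N\int_B\omega-C. \tag{6.5}$$
Lemma 6.2 with $a=R$, $M=Re^N$, and $E=\emptyset$ gives $|P_\mu|\le CRe^{N\omega}/d$ on $B$. By (6.2),
$$\Phi_\mu(P_\mu)\le N\int_B\omega+\ln R-cR+C.$$
Hence $R$ is bounded by a constant $R_0$. From (6.2) and (6.5) we also get
$$\int_B\ln\big(e^{-N\omega}(1+|P_\mu|)\big)\ge-C. \tag{6.6}$$

Fix $\eta$, and suppose that the set in (6.4) has measure at least $\varepsilon>0$ along a sequence $\mu\to0$. The constants below do not depend on $\eta$ or $\varepsilon$. Let $L\ge1$ bound $|\beta'|$ and $\beta''$ on $[\delta/2,1-\delta/2]$. Set $P_*:=-\beta'(u_*)$ on $I$ and $P_*:=0$ on $B$. A suitable Fejér mean $h$ of $P_*$ is a trigonometric polynomial with $|h|\le L$ and $|h-P_*|\le\eta$ outside a set of measure $\varepsilon/2$. Then $|P_\mu-h|\le2L\eta$ on a set $E\subset I$ with $|E|\ge\varepsilon/2$.

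For small $\mu$, Lemma 6.2 applies to $P_\mu-h$ with $a=R_0+2L$ and $M=ae^N$. It gives
$$e^{-N\omega(x)}(1+|P_\mu(x)|)\le(1+L)e^{-N\omega(x)}+\frac C{d(x)}\eta^{\omega_x(E)}\quad\forall x\in B.$$
The right-hand side is at most $C/d(x)$ on $B$. On a fixed compact subarc of $B$ it is at most $C\eta^{c\varepsilon}$ for small $\mu$, by (B.4). Inserting these bounds into (6.6) gives $\varepsilon|\ln\eta|\le C$, which is (6.4).

Finally, any limit in measure would have to equal the weak limit $u_*$, and (6.4) excludes this. □

Theorem 4.2(ii) still limits the size of these oscillations: the upper limit of $\|u_\mu-u_*\|_{L_2}^2$ is at most $|B|/8$. For rational barriers there is no such limitation, however short $B$ is.

**6.4. Rational barriers.**

**Theorem 6.4.** *Consider (6.1) with $q>1$. Then $\min\{u_\mu,1-u_\mu\}\to0$ in measure on $\Gamma$, and*
$$\lim_{\mu\to0}\|u_\mu-u_*\|_{L_2}^2=\int_\Gamma u_*(1-u_*). \tag{6.7}$$

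*Proof.* Let $\sigma:=1-1/q$ and $\omega_0:=\max_B\omega\in\,]0,1[$. The affine function
$$g(s):=\sigma\big(s+(1-s)\omega_0/2\big)$$
has a fixed point $\gamma\in\,]0,1[$, and $g(s)>s$ for $s<\gamma$.

Fix $0<s<\gamma$, and insert $P=\mu^{-s}\chi_n$ with $n=\lfloor(1-s)N/\nu\rfloor$ into (6.3). Each of the two subtracted terms is at most $\mu^{-s}$. The integral is at least $\mu^{-g(s)+o(1)}$, by continuity of $\omega$. Hence $\Phi_\mu(P_\mu)\ge\mu^{-s}$ for small $\mu$. By (6.2), for every such $s$ and all small $\mu$,
$$R+\mu^{-s}\le C\int_B|P_\mu|^\sigma. \tag{6.8}$$
Lemma 6.2 with $a=R$, $M=(R/\mu)^{1/2}$, and $E=\emptyset$ gives $|P_\mu|\le CR(R\mu)^{-\omega/2}/d$. Since $d^{-\sigma}$ is integrable, (6.8) implies
$$R\le CR^\sigma\max\{1,(R\mu)^{-\sigma\omega_0/2}\},\qquad\text{and so}\qquad R\le C\mu^{-\gamma}.$$

Suppose that, for some fixed $L$, the set $E:=\{t\in I:|P_\mu(t)|\le L\}$ has measure at least $\varepsilon>0$ along a sequence $\mu\to0$. Apply Lemma 6.2 with $a=C\mu^{-\gamma}$, where $C\ge L$, and with $M=(a/\mu)^{1/2}$ and $\eta=\mu^\gamma$. This yields
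$$|P_\mu(x)|\le\frac C{d(x)}\,\mu^{-\gamma-(1-\gamma)\omega(x)/2+\gamma\omega_x(E)}.$$
On the compact set $\{x\in B:\omega(x)\ge\omega_0/2\}$ we have $\omega_x(E)\ge c\varepsilon$ by (B.4). On the rest of $B$ we have $\omega<\omega_0/2$. Because $g(\gamma)=\gamma$, it follows that
$$\int_B|P_\mu|^\sigma\le C\mu^{-\gamma+c'}$$
for some $c'>0$. This contradicts (6.8) for $s$ close to $\gamma$.

Thus $|\beta'(u_\mu)|=|P_\mu|\to\infty$ in measure on $I$. On $B$ we have $u_\mu\to0$ in $L_1$ by Lemma 3.1. This proves the first claim, and so $u_\mu^2-u_\mu\to0$ in $L_1$. Expanding the square and using $u_\mu\rightharpoonup u_*$ gives (6.7). □

Since $u^2\le u$ for feasible $u$, the value (6.7) is the largest limit that any feasible sequence with weak limit $u_*$ can have.

**6.5. The dual variables in a strongly convex problem.** Under strong convexity and uniqueness of the multiplier, the dual variables converge weak* [12, section 6.4]. For the logarithmic barrier this cannot be improved to convergence in measure, even if the multiplier is a bounded function.

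Let $m_*$ be measurable, with $m_*=0$ on $B$ and $\delta\le m_*\le1/\delta$ on $I$. Consider the purely state constrained problem
$$\min_{u\in L_2(\Gamma)}\ \tfrac12\|u+H_\rho m_*\|_{L_2}^2\quad\text{subject to}\quad H_\rho u\ge0\ \text{on }\Gamma. \tag{6.9}$$
It satisfies the assumptions of [12]. Its solution is $u=0$, and its unique multiplier is $m_*$.

**Corollary 6.5.** *For (6.9) with the logarithmic barrier, the dual variables $m_\mu:=\mu/H_\rho u_\mu$ satisfy (6.4) with $m_\mu,m_*$ in place of $u_\mu,u_*$.*

*Proof.* By [12, Theorems 5.2 and 5.4, Proposition 4.6], the barrier minimizer exists and $1/H_\rho u_\mu$ is integrable. Since $H_\rho u_\mu$ is smooth on $\Gamma$, it is strictly positive. Differentiation gives $u_\mu=H_\rho(m_\mu-m_*)$. Thus $P_\mu:=1/m_\mu=\mu^{-1}H_\rho^2(m_\mu-m_*)$ is holomorphic near $\overline A$.

The substitution $H_\rho u=\mu P$ shows that $P_\mu$ maximizes
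$$\int_\Gamma(\ln P-m_*P)-\frac\mu2\|P\|_{\mathcal H}^2$$
over all positive $P\in\mathcal H$. This functional satisfies (6.2) with $\phi(a)=\ln(1+a)$, and inserting $\chi_n+2$ gives (6.5). The proof of Theorem 6.3 now applies, with $w\mapsto1/w$ on $[\delta/2,\infty[$ in place of $-\beta'$ and with $P_*=1/m_*$ on $I$. □

## 7. Conclusion and outlook

For the convex problems (2.1) with a Slater point, the logarithm marks the border for norm convergence. Barriers with $\kappa_0=0$ always give a convergent path. Barriers with $0<\kappa_0<\infty$ do so under strict complementarity almost everywhere, but not in general. If $\kappa_0=\infty$, even that condition is insufficient.

This conflicts with the use of high orders to avoid measures. If $\kappa_0<\infty$, then $|l'(z)|\le K/z$, so the computation in [12, section 7.1] still produces a measure part for $d\ge3$. No single barrier function removes both difficulties for all problems.

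We have not addressed rates of convergence or nonconvex problems. It would also be of interest to determine the exact distribution of the oscillations in Theorem 6.3, and to extend section 6 to general domains and active sets.

## Appendix A. Compactness

The *biting lemma* [3] concerns a bounded sequence in $L_1$ of a finite measure space $T$. It provides a subsequence, a function $\bar\lambda\in L_1(T)$, and decreasing sets $N_j$ with $|N_j|\to0$ such that the subsequence converges weakly to $\bar\lambda$ in $L_1(T\setminus N_j)$ for every $j$.

If $w_n\rightharpoonup0$ in $L_1(E)$, and the functions $g_n$ are uniformly bounded and converge a.e., then $\int_Eg_nw_n\to0$. This follows from Egorov's theorem, because weakly convergent sequences in $L_1$ are uniformly integrable.

*Helly's theorem* states that a uniformly bounded sequence of monotone functions on an interval has a subsequence that converges at every point.

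## Appendix B. Harmonic measure

We use the standard theory in [11, Chapter 4] for the regular domain $A\setminus I$. If $P$ is holomorphic near $\overline A$, then $\ln|P|$ is subharmonic, and
$$\ln|P(x)|\le\int_{\partial A\cup I}\ln|P|\,d\omega_x. \tag{B.1}$$

Enlarging a domain increases the harmonic measure of every set in the common boundary. By rotation invariance and Harnack's inequality, the harmonic measure of an annulus is comparable to arc length, uniformly for $x$ in compact subsets. Comparison with $A$ therefore gives
$$\omega_x\le C\cdot(\text{arc length})\ \text{ on }\partial A\qquad\forall x\in B. \tag{B.2}$$

Let $e_1,e_2$ be the endpoints of $I$. A Möbius transformation followed by a square root maps the complement of $I$ in the Riemann sphere onto a half-plane. This shows that the harmonic measure of that complement at $x\in B$ has the arc length density
$$\frac1{\pi|t-x|}\left(\frac{|x-e_1||x-e_2|}{|t-e_1||t-e_2|}\right)^{1/2}\le\frac{C\sqrt{d(x)}}{\sqrt{d(t)}\,(d(x)+d(t))},\qquad t\in I.$$
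By comparison, $\omega_x$ has a density $k_x$ on $I$ that obeys the same bound. Rescaling $d(t)$ by $d(x)$ in the integral gives
$$\|k_x\|_{L_{3/2}(I)}\le Cd(x)^{-1/3}\qquad\forall x\in B. \tag{B.3}$$

Finally, compare with the smaller domain $A_+$ at a fixed point of $A_+$, and apply Harnack's inequality in $A\setminus I$. For each compact $B'\subset B$ this gives $c>0$ with
$$\omega_x(E)\ge c|E|\qquad\text{for all }x\in B'\text{ and all measurable }E\subset I. \tag{B.4}$$
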